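# When Crowdsourced WiFi Lowers the 5G Price: Sharp Capacity Thresholds and Equilibrium Existence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hao and Duan introduced a pricing game between a congested 5G network and a crowdsourced WiFi network sold as an add-on. They gave sufficient conditions for the 5G price to move after WiFi entry. Their analysis assumes uniformly distributed congestion sensitivities, leaves a range of capacities undecided, and presupposes that an equilibrium exists. We determine the exact thresholds. We allow WiFi to be congested and less valuable than 5G, and we assume that its cost is positive but low enough for it to be profitable at some prices. The sensitivity distribution must satisfy a regularity condition, which covers power laws and the truncated normal law of Hao and Duan's simulations. There are two thresholds $v_L\le v_H$ on normalized capacity. Below $v_L$, in every pure or mixed equilibrium, the 5G price falls whenever WiFi has subscribers. Above $v_L$ it rises in some pure equilibrium, and above $v_H$ it rises in all pure equilibria. Neither threshold can be improved. For log-concave distribution functions, we also prove that every pure equilibrium with WiFi subscribers raises social welfare. Finally, pure equilibria can fail to exist, but a mixed equilibrium exists whenever the density $f$ has $\theta f(\theta)$ non-decreasing.

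**Index Terms:** network economics, crowdsourced WiFi, network externalities, discontinuous games.

## 1 Introduction

A crowdsourced WiFi network pools the home access points of its subscribers, so its coverage grows with its membership. A 5G network becomes more congested as its membership grows. When WiFi is sold as an add-on to 5G, it removes traffic from the cellular network. The 5G operator can respond by charging more for a better service, or by charging less to bring more users into both networks. We ask which response occurs at equilibrium, and who benefits.

Hao and Duan [1] formulated this question as a two-stage game. For uniform congestion sensitivities and equally valuable services, they showed that WiFi entry does not reduce the 5G profit. With uncongested WiFi, they gave sufficient conditions for a higher 5G price at large and medium capacities, and stated a condition for a lower price at small capacity. They studied the remaining capacities, other distributions, unequal service values, social welfare, and the price effects of WiFi congestion numerically.

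Two difficulties stand in the way of an exact answer.

- *Demand is implicit and discontinuous.* Subscriptions solve two coupled nonlinear equations, and the WiFi network can collapse after a small price increase. First-order conditions therefore do not identify best responses.
- *There need not be exactly one equilibrium.* We show that the game can have a continuum of pure equilibria, or none. A price comparison has to say which equilibria it concerns.

Besides [1], the closest model is that of Joe-Wong, Sen and Ha [2]. There one provider prices both a base and a supplementary technology, and coverage does not depend on adoption. Community WiFi networks are studied in [3], [4]. Chen and Nalebuff [5] and Cheng and Nahm [6] study separately owned base and add-on goods without network externalities, and [6] already shows that such games can lack pure equilibria. Nguyen et al. [7] show that additional unlicensed spectrum can reduce welfare in a congested market. Our Stage II analysis borrows the order-theoretic view of network effects used by Amir and Lazzati [8]. Our existence proof applies the theorems of Reny [9] and Monteiro and Page [10].

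Our contributions are as follows. Throughout, the deployment cost is positive and, as in [1], users coordinate on the largest WiFi network.

- *Sharp price thresholds.* In regular markets where WiFi can be profitable, Theorem 1 gives the exact capacity above which an equilibrium price increase is possible. It also gives the smallest capacity above which the price increases in every pure equilibrium. The main step is that WiFi makes 5G demand more elastic until the market is covered. The log-concavity assumption in this step cannot be weakened (Proposition 1).
- *Subscriptions and welfare.* For any continuous positive density, a pure equilibrium with WiFi subscribers enlarges the 5G subscriber base, unless everyone was already served. If the distribution function is log-concave, it also raises social welfare (Propositions 2 and 3).
- *Explicit results in the setting of [1].* For uniform sensitivities, equal service values and uncongested WiFi, we compute both thresholds. Between them, the price can move in either direction. We also find the largest factor by which a pure equilibrium can raise the 5G profit (Proposition 5).
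- *Existence.* A mixed equilibrium exists if $\theta f(\theta)$ is non-decreasing. A pure equilibrium need not exist, even for uniform sensitivities (Propositions 6 and 7).

Section 2 gives the model and Section 3 the benchmark. Sections 4 and 5 analyze the users' choices and the operators' prices. Section 6 treats uniform sensitivities, Section 7 treats existence, and Section 8 concludes.

## 2 System Model and Problem Formulation

We use the model of [1], including its extension to congested WiFi. There is a mass $N$ of users with reservation payoff $\bar u$, and the 5G network has capacity $Q$. Access to 5G is worth $V_1>\bar u$, and access to WiFi is worth $V_2\le V_1$.

We measure all prices and costs in units of $N/Q$, payoffs net of $\bar u$, and profits per potential user. Put
$$v=\frac{(V_1-\bar u)Q}{N},\qquad \delta=\frac{(V_1-V_2)Q}{N}.$$
We call $v$ the *normalized capacity*. Our thresholds on $v$ are functions of the other normalized parameters.

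A user's congestion sensitivity $\theta\in[0,1]$ has distribution function $F$, with a density $f$ that is continuous and positive on $(0,1]$. Let $q=F^{-1}$. We describe the 5G price $p_1\in[0,v]$ by the *rent*
$$r=v-p_1$$
that it leaves to a user with $\theta=0$. Prices above $v$ attract nobody and can be ignored.

### 2.1 Benchmark Without Crowdsourced WiFi

If a fraction $s$ of the users subscribes, a subscriber obtains $r-s\theta$. The operator chooses $r$ to maximize $(v-r)s$.

### 2.2 System Model With Crowdsourced WiFi

Let $s$ be the fraction that subscribes to 5G, and let $x\le s$ be the fraction that also buys WiFi. In the notation of [1], $s=x_1+x_2$ and $x=x_2$. Given the coverage parameter $\alpha\in(0,1)$, write
$$t=s-x,\qquad y=\alpha x,\qquad L=s-\alpha x^2=(1-y)s+yt. \tag{1}$$
These are the 5G-only fraction, the WiFi coverage and the 5G load. With WiFi price $p$ and WiFi congestion factor $\beta\ge0$, the payoffs from 5G alone and from 5G with WiFi are
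$$u_1(\theta)=r-L\theta,\qquad u_2(\theta)=u_1(\theta)-p+y\big[(L-\beta)\theta-\delta\big].$$
The profits are $\pi_1=(v-r)s$ and $\pi_2=(p-c)x$, where $c>0$ is the deployment cost.

- **Stage I.** The operators simultaneously choose $r\in[0,v]$ and $p\ge c$.
- **Stage II.** Each user takes the best of $u_1$, $u_2$ and $0$. Among the Stage II equilibria, the one with the largest $x$ is played, as in [1, Proposition 2].

In a mixed equilibrium the operators randomize independently, and users observe the realized prices. We call an outcome *active* if $x>0$ and *covered* if $s=1$.

## 3 Equilibrium Analysis of the Benchmark

Let $\bar R(s)=sq(s)$. Let $\sigma$ be its inverse, extended by $\sigma(r)=1$ for $r\ge1$. Benchmark demand is $\sigma(r)$, and benchmark profit is $B(r)=(v-r)\sigma(r)$.

Fix a maximizer $\bar s$ of $s(v-\bar R(s))$ on $[0,1]$. Put $\bar r=\bar R(\bar s)$, $\bar p_1=v-\bar r$ and $\bar\pi_1=B(\bar r)>0$. Let $G(s)=sq'(s)/q(s)$.

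**Definition 1.** The market is *regular* if the following hold.

- **(R1)** $\bar R$ is log-concave on $(0,1]$.
- **(R2)** $s\bar R(s)$ is strictly convex.
- **(R3)** If $\beta>0$ and $\alpha>1/2$, then $G(s)\le1+G(s')$ whenever $0<s'\le s\le1$.

At $s=F(\theta)$ we have
$$(\log q)'=\frac1{\theta f},\qquad (s\bar R)'=2\theta F+\frac{F^2}{f},\qquad G=\frac{F}{\theta f}.$$
Hence (R1) holds if $\theta f$ is non-decreasing, and (R2) holds if $F$ is log-concave. Both properties, and (R3), hold for:

- every power law $F(\theta)=\theta^a$ with $a>0$, including the uniform law, since $G$ is constant;
- the truncated $N(0.5,1)$ law used in [1], where $\theta f'/f\ge-1/2$ and $e^{-1/8}\le G\le e^{1/8}$;
- truncated exponential laws with rate in $(0,1]$, where $1\le G\le e-1$.

Under (R2), the function $M=(s\bar R)'$ increases continuously and strictly from $M(0+)=0$ to $M(1)=2+1/f(1)$. The benchmark optimum is then unique:
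$$\bar s=M^{-1}(v)\ \text{ if } v<M(1),\qquad \bar s=1\ \text{ otherwise}. \tag{2}$$
This agrees with [1, Proposition 1]. Moreover, $B$ is strictly increasing on $[0,\bar r]$, and $B'(\bar r)=0$ if $\bar s<1$.

## 4 Stage II Analysis of Users' Subscriptions

On $\mathcal D=\{(s,x):0<x<s\le1,\ L>\beta\}$ define
$$P(s,x)=y\big[(L-\beta)q(t)-\delta\big],$$
$$R(s,x)=\big[(1-y)L+y\beta\big]q(s)+y(L-\beta)q(t). \tag{3}$$
Both functions increase strictly with $s$, and
$$\partial_xR=-2y\big[(1-y)q(s)+yq(t)\big]-\alpha(L-\beta)\big[q(s)-q(t)\big]-y(L-\beta)q'(t)<0.$$
Since $R(s,0+)=\bar R(s)$, we obtain
$$(1-\alpha)^2\bar R(s)\le L\big[(1-y)q(s)+yq(t)\big]\le R(s,x)<\bar R(s). \tag{4}$$

For $p>0$ let $\mathcal A(p)=\{(s,x)\in\mathcal D:P\ge p\}$. This set is compact, because $P\ge p$ forces each of $x$, $L-\beta$ and $q(t)$ to be at least $p$. Let
$$K(r,p)=\{(s,0):0\le s\le\sigma(r)\}\cup\{(s,x)\in\mathcal A(p):R(s,x)\le r\}.$$

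**Lemma 1.** *The set $K(r,p)$ has a coordinatewise greatest element $(S(r,p),X(r,p))$, and this is the Stage II outcome. If $X>0$, then $P(S,X)=p$. If also $S<1$, then $R(S,X)=r$. The functions $S$ and $X$ are upper semicontinuous, non-decreasing in $r$ and non-increasing in $p$. Moreover, $S(r,p)\ge\sigma(r)$.*

*Proof.* The Stage II equilibrium with $x=0$ has $s=\sigma(r)$. In an equilibrium with $x>0$, some user has $u_2\ge u_1$, so $L>\beta$. Then $u_2-u_1$ is increasing in $\theta$ and negative at $0$, while $u_1$ and $u_2$ are decreasing. Thus $t>0$, and the WiFi users are those with $q(t)<\theta\le q(s)$. Indifference at $q(t)$ reads $P=p$, and then $u_2(q(s))=r-R$. The active equilibria are therefore the points of $\mathcal D$ with $P=p$ and $R\le r$, where $R=r$ if $s<1$.

Suppose that $(s,x),(s',x')\in K$ with $s\ge s'$ and $x<x'$. Then $(s,x')\in\mathcal D$ and $P(s,x')\ge P(s',x')\ge p$. Also $R(s,x')\le R(s,x)\le r$, where $R(s,0)$ means $\bar R(s)$. So the compact set $K$ is closed under coordinatewise maxima, and it has a greatest element.

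If $X>0$ and $P(S,X)>p$, we could increase $X$ within $K$. If $S<1$ and $R(S,X)<r$, we could increase $S$. Thus $(S,X)$ is an equilibrium. It is the selected one, because all equilibria lie in $K$ and $x$ determines $s$ at an equilibrium. Monotonicity follows from inclusion of the sets $K$, and upper semicontinuity from their closed graph. ∎

By Lemma 1, any point of $K$ gives a lower bound on demand. We construct such points by enlarging the market while holding fixed $m=(L-\beta)q(t)$, the marginal WiFi user's congestion saving inside WiFi coverage.

**Lemma 2.** *From each $(s_0,x_0)\in\mathcal A(p)$ there is a continuously differentiable path $x=\xi(s)$, $s_0\le s\le1$, on which $m$ is constant. The path stays in $\mathcal A(p)$, and $\xi'$ lies between $1$ and $1/(2y)$. Along it, $\Delta=\bar R-R$ has positive derivative.*

*Proof.* On $\mathcal D$, the function $(L-\beta)q(t)$ increases strictly with $s$. For fixed $s$, it decreases strictly to zero as $x$ increases. This defines $\xi(s)\ge x_0$, and implicit differentiation gives
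$$\xi'=\frac{q(t)+(L-\beta)q'(t)}{2yq(t)+(L-\beta)q'(t)}. \tag{5}$$
Since $P=\alpha\xi(m-\delta)$ is positive at $s_0$, it increases along the path.

Finally, $\Delta=\alpha x^2q(s)+y[(L-\beta)q(s)-m]$ and $L'=1-2y\xi'$. Hence
$$\Delta'=yq(s)\big[1+2(1-y)\xi'\big]+\big[\alpha x^2+y(L-\beta)\big]q'(s)+\alpha\xi'\big[(L-\beta)q(s)-m\big]>0.\qquad∎$$

We call this the *expansion path*. The next lemma is our main estimate.

**Lemma 3.** *Assume (R1) and (R3). There is $\eta>0$ such that, along every expansion path in $\mathcal A(c)$,*
$$\frac{d}{ds}\log\frac{s}{\sigma(R(s,\xi(s)))}\ge\eta.$$

*Proof.* See Appendix A. ∎

Let $A(r,p)=S(r,p)/\sigma(r)\ge1$ be the factor by which WiFi multiplies 5G demand.

**Proposition 1.** *Assume (R1) and (R3). There is $\eta_1>0$ such that, whenever $p\ge c$, $0<r<r'$ and $S(r',p)<1$,*
$$A(r',p)\ge A(r,p)+\eta_1(r'-r)\,\mathbf 1\{X(r,p)>0\}. \tag{6}$$
*Conversely, suppose that (R1) fails and $\beta=\delta=0$. Then there are $\alpha$, $p>0$ and $r<r'$ with $S(r',p)<1$ and $A(r',p)<A(r,p)$.*

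*Proof.* See Appendix B. ∎

Under these assumptions, a 5G price cut raises demand by at least as large a percentage with WiFi as without it, until the market is covered. After that point, further cuts gain nothing.

## 5 Equilibrium Analysis of the Operators' Pricing

We begin with results that do not need regularity.

**Proposition 2.** *In every pure or mixed equilibrium, the expected 5G profit is at least $\bar\pi_1$. In every active pure equilibrium the following hold.*

1. *If $\bar s<1$, then $s>\bar s$, and a positive mass of users is strictly better off than in the benchmark.*
2. *If $\bar s=1$, then $s=1$ and $p_1>\bar p_1$, and every user with $\theta<1$ is strictly worse off.*

*Proof.* As in [1, Lemma 3], the operator can keep the rent $\bar r$. By Lemma 1 this earns at least $\bar\pi_1$.

Let $(s,x)$ be an active pure equilibrium outcome. Then $r=R(s,x)$, since otherwise the operator could lower $r$ without losing demand. Follow the expansion path from $(s,x)$. For each $z\ge s$, Lemma 1 shows that the operator can earn at least
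$$\Phi(z)=z\big(v-R(z,\xi(z))\big)=z\big(v-\bar R(z)\big)+z\Delta(z),$$
while its equilibrium profit is $\Phi(s)$. If $s<\bar s$, Lemma 2 gives $\Phi(\bar s)>\Phi(s)$. If $s=\bar s<1$, it gives $\Phi'(s)>0$. Both are impossible, which proves the claims about $s$.

If $\bar s<1$, the users with $q(\bar s)<\theta<q(s)$ move from zero to positive payoff. If $\bar s=1$, then $r=R(1,x)<1=\bar r$. The function $\max\{u_1,u_2\}$ vanishes at $\theta=1$, and its slopes have magnitude at most $L<1$. For $\theta<1$ it is therefore below the benchmark payoff $1-\theta$. ∎

Part 2 extends the loss to users found in [1, Proposition 7]. Part 1 shows that its capacity condition is necessary.

As in [1], social welfare is the sum of both profits and all users' payoffs.

**Proposition 3.** *Consider an active pure equilibrium.*

1. *If $F$ is log-concave, social welfare is strictly higher than in the benchmark.*
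2. *If $f$ is non-increasing and $p_1<\bar p_1$, every benchmark subscriber is strictly better off and no user is worse off.*

*Proof.* See Appendix C. ∎

We now define the price thresholds. For $(1,k)\in\mathcal D$ put
$$H(k)=P(1,k),\qquad \rho(k)=R(1,k)<1.$$
These are the WiFi price and the smallest rent that support a covered market with WiFi share $k$. The function $\rho$ is strictly decreasing.

Let $\hat H=\sup H$, with $\hat H=0$ if $\mathcal D$ is empty. Since $P(s,x)\le H(x)$, WiFi can never earn a positive profit if $c\ge\hat H$. For the rest of this section we assume $c<\hat H$.

By Lemma 1, the WiFi operator's best profit against the rent $r$ is
$$\Pi(r)=\max\Big(\{0\}\cup\{x(P(s,x)-c):(s,x)\in\mathcal A(c),\ R(s,x)\le r\}\Big).$$
Define
$$\mathcal X=\{k:(1,k)\in\mathcal A(c),\ k(H(k)-c)=\Pi(\rho(k))\}.$$
This set does not depend on $v$.

**Lemma 4.** *The set $\mathcal X$ is nonempty and compact. Its minimum $k_0$ is the smallest maximizer of $k(H(k)-c)$. Let $k_1$ be its maximum. If $k=k_1$, or if $k\in\mathcal X$ and $H(k)>c$, then*
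$$H(k')<H(k)\quad\text{for all }k'>k. \tag{7}$$
*In particular, (7) holds for $k_0$ and $k_1$.*

*Proof.* Let $\Pi_{\max}=\max_k k(H(k)-c)>0$. Then $\Pi\le\Pi_{\max}$, so every maximizer lies in $\mathcal X$. Any $k$ below the smallest maximizer has $\Pi(\rho(k))=\Pi_{\max}$, so it does not lie in $\mathcal X$.

The function $\Pi$ is non-decreasing. It is left-continuous, because slightly lowering $s$ at a maximizing point strictly lowers $R$ and changes the profit only slightly. Thus $\Pi$ is lower semicontinuous. Since $k(H(k)-c)\le\Pi(\rho(k))$ always holds, $\mathcal X$ is closed.

Suppose that $k\in\mathcal X$, $k'>k$ and $H(k')\ge H(k)$. If $H(k)>c$, the point $(1,k')$ contradicts the optimality of $k$. If $H(k)=c$, then $\Pi(\rho(k'))\le\Pi(\rho(k))=0$. Hence $k'\in\mathcal X$, and so $k\ne k_1$. ∎

Put
$$v(k)=M\big(\sigma(\rho(k))\big),\qquad v_L=v(k_1),\qquad v_H=v(k_0).$$
In a regular market, $0<v_L\le v_H<2+1/f(1)$. By (2),
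$$\bar r-\rho(k)\ \text{ has the same sign as }\ v-v(k). \tag{8}$$

**Theorem 1.** *Suppose that the market is regular and $0<c<\hat H$.*

1. *If $v<v_L$, then in every pure or mixed equilibrium, almost surely, $p_1\le\bar p_1$, with strict inequality whenever the outcome is active. The outcome is active with positive probability if $\Pi(\bar r)>0$.*
2. *If $v>v_L$, there is an active, covered pure equilibrium with $p_1>\bar p_1$.*
3. *If $v>v_H$, every pure equilibrium is active and covered and has $p_1>\bar p_1$.*
4. *At $v=v_L$ and at $v=v_H$ there is an active pure equilibrium with $p_1=\bar p_1$. For all $v$ slightly below either threshold, there is one with $p_1<\bar p_1$.*

Parts 2 and 4 show that the thresholds in parts 1 and 3 cannot be improved. The next two subsections prove the theorem.

### 5.1 Large and Medium Capacity Regimes

**Proposition 4.** *Under the assumptions of Theorem 1, let $k\in\mathcal X$ satisfy (7). With $\eta$ from Lemma 3, put*
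$$\eta(k)=\big(v(k)-\rho(k)\big)\min\{1-\sigma(\rho(k)),\,1-e^{-\eta}\}>0.$$
*For every $v\ge v(k)-\eta(k)$, the pair $(r,p)=(\rho(k),H(k))$ is an equilibrium with outcome $(1,k)$.*

*Proof.* By Lemma 1 and (7), the outcome is $(1,k)$. The WiFi price is a best response because $k\in\mathcal X$. A rent above $\rho(k)$ gains no subscribers, so consider $r<\rho(k)$. Write $S$ and $X$ for the resulting demands. By (7), $S<1$.

Let $b=v(k)-\rho(k)$. At capacity $v(k)$ the benchmark rent is $\rho(k)$. Thus $b>0$ and
$$(v(k)-r)\sigma(r)\le b\,\sigma(\rho(k)).$$
If $X=0$, this gives $(v(k)-r)S\le b\,\sigma(\rho(k))$.

If $X>0$, the expansion path from $(S,X)$ ends at a point $(1,k')$ with $H(k')\ge H(k)$. By (7), $k'\le k$. Lemma 3 yields
$$\frac{S}{\sigma(r)}\le\frac{e^{-\eta(1-S)}}{\sigma(\rho(k'))}\le\frac{e^{-\eta(1-S)}}{\sigma(\rho(k))}.$$
By convexity of the exponential,
$$(v(k)-r)S\le be^{-\eta(1-S)}\le b-b(1-e^{-\eta})(1-S).$$

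In both cases $(v(k)-r)S\le b-\eta(k)(1-S)$. Therefore
$$(v-\rho(k))-(v-r)S\ge\big(\eta(k)+v-v(k)\big)(1-S)\ge0.\qquad∎$$

*Proof of Theorem 1, parts 2–4.* Parts 2 and 4 follow from Proposition 4 for $k_0$ and $k_1$, together with (8).

For part 3, we have $\bar r>\rho(k_0)$. Suppose that a pure equilibrium $(r,p)$ is not covered. Its 5G profit is positive, so $r>0$. By upper semicontinuity, the market remains uncovered at slightly larger rents. If $r<\bar r$, such a rent strictly increases $B$ and, by (6), does not decrease $A$. It would therefore increase the profit $BA$. Hence $r\ge\bar r>\rho(k_0)$.

The WiFi operator then earns $\Pi_{\max}$. This requires a covered outcome, because $P$ increases strictly with $s$. We have a contradiction, so every pure equilibrium is covered.

A covered outcome with $x=0$ requires $r\ge1>\rho(k_0)$, and then the WiFi operator has a profitable deviation. So the outcome is $(1,k)$ with $k>0$. Optimality of the two prices gives $r=\rho(k)$ and $k\in\mathcal X$. Thus $r\le\rho(k_0)<\bar r$. ∎

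### 5.2 Small Capacity Regime

*Proof of Theorem 1, part 1.* Here $\bar r<\rho(k_1)<1$. Let $r_0$ be the smallest point in the support of the 5G operator's strategy. If $r_0>\bar r$, the price claims hold, so assume $r_0\le\bar r$.

We first show that the market is almost surely uncovered at rents near $r_0$. Consider the compact set
$$Z=\{k:(1,k)\in\mathcal A(c),\ k(H(k)-c)\ge\Pi(r_0)\}.$$
If some $k\in Z$ had $\rho(k)\le r_0$, monotonicity of $\Pi$ would give $k\in\mathcal X$. Then $\rho(k)\ge\rho(k_1)>r_0$, a contradiction. We can therefore choose $r_1$ with $r_0<r_1<\min\{1,v\}$ and $r_1<\rho(k)$ for all $k\in Z$.

Suppose that $S(r_1,p)=1$, and let $k=X(r_1,p)$. Since $r_1<1$, we have $k>0$, $p=H(k)$ and $\rho(k)\le r_1$. So $k\notin Z$. No rent gives a WiFi demand $x>k$ at the price $p$, since $(1,x)$ would then belong to $K(r_1,p)$. Thus $p$ earns at most $k(H(k)-c)<\Pi(r_0)$.

On the other hand, a best response to $r_0$ earns at least $\Pi(r_0)$ against every rent in the support. Hence $S(r_1,p)<1$ for almost every equilibrium price $p$.

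On $(0,r_1]$ the expected 5G profit is $B(r)\,\mathbb E[A(r,p)]$. By (6), the second factor is non-decreasing. If $r_0<\bar r$, the profit is strictly increasing on $[0,\min\{r_1,\bar r\}]$, so $r_0$ cannot be in the support. Hence $r_0=\bar r$, and $p_1\le\bar p_1$ almost surely.

Next suppose that $X(\bar r,p)>0$ with probability $\lambda>0$. For $r\in(\bar r,r_1]$, (6) bounds the profit below by
$$B(r)\big(\mathbb E[A(\bar r,p)]+\lambda\eta_1(r-\bar r)\big).$$
Since $B'(\bar r)=0$ and $B(\bar r)>0$, the rent $\bar r$ is not a best response, and it is played with probability zero. Thus an active outcome with $r=\bar r$ has probability zero in every case.

Finally, $r\ge\bar r$ almost surely, so the WiFi operator earns at least $\Pi(\bar r)$. If this is positive, the outcome is active with positive probability. ∎

At sufficiently small capacity, smoothness can replace regularity.

**Corollary 1.** *Let $f$ be continuously differentiable and positive on $[0,1]$. There is $v_0>0$, depending only on $F$ and $\alpha$, such that the conclusion of Theorem 1, part 1 holds for all $v<v_0$, $\beta,\delta\ge0$ and $c>0$.*

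*Proof.* Near zero, both $\theta f$ and $F/f$ are increasing, and $G\to1$. So (R1)–(R3) hold on some interval $(0,s_0]$ with $s_0<1$. Take $v_0=(1-\alpha)^2\bar R(s_0)$. By (4), every point with $R\le v$ has $s<s_0$, and also $\sigma(v)<s_0$. The proof of (6) for $r'\le v$ uses only such points. The market is never covered, so the last three paragraphs of the preceding proof apply with $r_1=v$. ∎

## 6 Explicit Results for Uniform Sensitivities

Let $F$ be uniform and $\beta=\delta=0$, as in the price analysis of [1]. Then
$$R=L^2,\qquad \sigma(r)=\min\{\sqrt r,1\},\qquad H(k)=\alpha k(1-\alpha k^2)(1-k).$$
Define
$$T(k,x)=(k+x)(1+\alpha x^2)-k^2-kx-x^2,\qquad \Gamma(k)=\alpha(1-\alpha k^2)\min_{0\le x\le k}T(k,x).$$

**Proposition 5.** *Let $F$ be uniform, $\beta=\delta=0$ and $0<c<\hat H$.*

1. *The point $k_0$ is the unique maximizer of $k(H(k)-c)$, and $k_1$ is the unique root of $\Gamma(k)=c$ in $(k_0,1)$. Moreover, $\mathcal X=[k_0,k_1]$ and*
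$$v_L=3(1-\alpha k_1^2)^2<v_H=3(1-\alpha k_0^2)^2.$$
2. *For each $v\in(v_L,v_H)$ there is a continuum of active pure equilibria. It includes equilibria with $p_1<\bar p_1$, with $p_1=\bar p_1$, and with $p_1>\bar p_1$.*
3. *For every $v>0$, every pure equilibrium satisfies*
$$1\le\frac{\pi_1}{\bar\pi_1}\le\frac1{1-\alpha k_1^2}.$$
*The upper bound is attained at $v=v_L$.*

*Proof.* See Appendix D. ∎

Between the thresholds, the parameters therefore do not determine the direction of the price change. The largest proportional profit gain is attained at an equilibrium in which the 5G price does not change.

To compare with [1], let $\hat k$ maximize $H$. The conditions for a price increase in [1, Propositions 5 and 8] imply $v>3(1-\alpha\hat k^2)^2$; see [1, Appendix E]. This bound exceeds $v_H$, because $k_0>\hat k$. For $\alpha=1/2$ and $c\downarrow0$ it is about $2.45$, whereas $v_H\approx2.0$ and $v_L\approx0.91$.

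The price decrease in [1, Proposition 9] concerns $v<(1-\alpha)^2$, whereas $v_L>3(1-\alpha)^2$. That proposition also needs a qualification. Under its cost hypothesis, WiFi attracts nobody at the rent $\bar r$ for any $p\ge c$. So $\bar r$ together with any $p>\max\{c,\hat H\}$ is an equilibrium with an unchanged 5G price. Theorem 1 gives the price decrease whenever WiFi is active.

## 7 Existence of Equilibrium

Theorem 1 supplies a pure equilibrium for every $v\ge v_L$. At smaller capacities, randomization may be needed.

**Proposition 6.** *If $\theta f(\theta)$ is non-decreasing, a mixed equilibrium exists for all $v>0$, $\alpha\in(0,1)$, $\beta,\delta\ge0$ and $c>0$.*

*Proof.* See Appendix E. ∎

**Proposition 7.** *Let $F$ be uniform and $\beta=\delta=0$, and fix $v\in(0,3)$. Put $\bar c=\max\{P(s,x):R(s,x)\le\bar r\}$. For all sufficiently small $\alpha$, the game with $c=(1-\alpha^2)\bar c$ has no pure equilibrium.*

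*Proof.* See Appendix F. ∎

Here $\bar c$ is the cost bound in [1, Corollary 1], so this failure occurs inside the small-cost regime of [1]. WiFi is just profitable at the benchmark price. However, wherever both operators' first-order conditions hold, the 5G operator would rather return to the benchmark price.

## 8 Conclusion

In regular markets where WiFi can be profitable, two sharp thresholds govern the effect of WiFi entry on the 5G price. WiFi makes 5G demand more elastic until all users subscribe, so at a pure equilibrium a price increase requires a covered market. When the distribution function is log-concave, every active pure equilibrium raises welfare, whichever way the price moves.

Two questions remain. We have proved the price increase above $v_H$ only for pure equilibria. We have shown that both directions occur throughout $(v_L,v_H)$ only in the setting of Section 6.

## Appendix A: Proof of Lemma 3

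Write $\sigma=\sigma(R)<s$. Put $E=sR'/R$ and $\psi=\log(\bar R(s)/R)$, with derivatives taken along the path. Then
$$s\frac d{ds}\log\frac s\sigma=1-\frac{E}{1+G(\sigma)}.$$
By (5), the right side is a continuous function of $(s,x)$ on the compact set $\mathcal A(c)$. It suffices to prove $E<1+G(\sigma)$ at every point.

By (R1), the positive function $h=\bar R'/\bar R$ is non-increasing. Since $1+G(s)=sh(s)$,
$$G(s)-G(\sigma)\le(s-\sigma)h(s)\le\int_\sigma^sh=\psi. \tag{9}$$
Put $\tau=q(t)/q(s)\in(0,1)$.

*Case 1: $y\le1/2$.* Here $1\le\xi'\le1/(2y)$. Thus $L'\ge0$, $t'\le0$, $\tau'\le0$ and $(x/s)'\ge0$. We can write $R/\bar R=(1-a)(1-b)$, where
$$a=\alpha x^2/s,\qquad b=\alpha x(1-\beta/L)(1-\tau).$$
Both $a$ and $b$ lie in $(0,1)$, and both $a/s$ and $b/s$ have non-negative derivatives. Therefore
$$s\psi'\ge\frac a{1-a}+\frac b{1-b}>-\log(1-a)-\log(1-b)=\psi.$$
By (9), $E=1+G(s)-s\psi'<1+G(\sigma)$.

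*Case 2: $y>1/2$.* Here $\xi'\ge1/(2y)$, so $L'\le0$ and $s\alpha\xi'\ge1/2$. The last term of (3) is $ym$, with $m$ constant. Differentiating (3) and dropping the non-positive term that contains $L'$ gives
$$R'\le\big[(1-y)L+y\beta\big]q'(s)-\alpha\xi'(L-\beta)q(s)(1-\tau). \tag{10}$$
In particular, $E<G(s)$. If $\beta>0$, then (R3) applies because $\alpha>1/2$, and we are done.

Let $\beta=0$, and put $\omega=1-y+y\tau$. Then $R=Lq(s)\omega$, and (10) gives
$$\omega E\le(1-y)G(s)-\frac{1-\tau}2.$$
Since $L/s\ge1-y$ and $\omega\ge1-y$, we have $\psi\le-2\log(1-y)$. The maximum of $-2u\log u-u$ over $u>0$ is $2e^{-3/2}<1/2$. Hence $(1-y)\psi<1-y+1/2$. Using (9) and $y>1/2$,
$$\omega E<(1-y)G(\sigma)+1-y+\frac\tau2\le\omega\big(G(\sigma)+1\big).\qquad∎$$

## Appendix B: Proof of Proposition 1

If $X(r,p)=0$, then $A(r,p)=1\le A(r',p)$. Otherwise, follow the expansion path from the outcome $(s,x)$ at $(r,p)$. It starts with $R=r$. It ends with $R>r'$, since $S(r',p)<1$.

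Let $s'$ be the first point at which $R=r'$. Then $S(r',p)\ge s'$ by Lemma 1. By compactness, $|R'|$ is at most some $C>0$ along all paths in $\mathcal A(c)$, so $s'-s\ge(r'-r)/C$. Lemma 3 gives
$$A(r',p)\ge A(r,p)e^{\eta(r'-r)/C}.$$
This proves (6) with $\eta_1=\eta/C$.

For the converse, choose $0<s_1<s_2<1$ with $h(s_1)<h(s_2)$, where $h=\bar R'/\bar R$. Put $r_i=\bar R(s_i)$. When $\beta=\delta=0$, we have $P>0$ throughout $\mathcal D$, and
$$\inf_xR(s,x)=(1-\alpha s)^2\bar R(s).$$
For $\alpha<1/3$ this function is strictly increasing. Hence, for small $\alpha$, $S(r_i,p)$ converges as $p\downarrow0$ to the root $s_i(\alpha)<1$ of $(1-\alpha s)^2\bar R(s)=r_i$. Implicit differentiation gives
$$\frac{s_i(\alpha)}{s_i}=1+\frac{2\alpha}{h(s_i)}+o(\alpha).$$
Taking first $\alpha$ and then $p$ small gives $A(r_2,p)<A(r_1,p)$. ∎

## Appendix C: Proof of Proposition 3

By Proposition 2 and its proof, $s\ge\bar s$ and $r=R(s,x)$.

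*Part 1.* First suppose that $L\le\bar s$. A subscriber's contribution to welfare is the subscriber's payoff plus payments, less any deployment cost. Since $p\ge c$, this is at least $u_1(\theta)+p_1=v-L\theta$. In the benchmark it was $v-\bar s\theta$. Each new subscriber contributes at least $p_1>0$. Either $L<\bar s$ or $s>L=\bar s$, so welfare increases strictly.

Now suppose that $L>\bar s$. Let $J(z)=\int_0^zuq'(u)\,du$. This function is convex, because $J'(F(\theta))=F(\theta)/f(\theta)$ is non-decreasing. The last subscriber has zero payoff, so integration by parts gives the users' total payoff as
$$LJ(t)+\big[(1-y)L+y\beta\big]\big(J(s)-J(t)\big).$$
By convexity and (1), this is at least
$$L\big[yJ(t)+(1-y)J(s)\big]\ge LJ(L)>\bar sJ(\bar s).$$
The last expression is the benchmark total. Since $\pi_1\ge\bar\pi_1$ and $\pi_2\ge0$, welfare increases strictly.

*Part 2.* Here $q$ is convex, so (1) and (4) give $r\ge Lq(L)$. Thus $\sigma=\sigma(r)\ge L$. Also $\bar r<r<1$, so $\sigma>\bar s$. For $\theta\le q(\bar s)$,
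$$u_1(\theta)\ge\sigma\big(q(\sigma)-\theta\big)>\bar s\big(q(\bar s)-\theta\big).$$
The right side is the benchmark payoff. All other users had payoff zero. ∎

## Appendix D: Proof of Proposition 5

*Part 1.* The function $H$ is strictly log-concave, and so is $k(H(k)-c)$ where $H>c$. The latter has derivative $\hat H-c>0$ at $\hat k$. Hence its maximizer $k_0$ is unique and exceeds $\hat k$.

Fix $k\in[k_0,1)$, and put $\ell=1-\alpha k^2$. Against the rent $\rho(k)=\ell^2$, the best point with WiFi share $x\le k$ has load $\ell$. Its profit is
$$w(x)=\alpha\ell x^2(\ell+\alpha x^2-x)-cx.$$
Shares for which this point is outside $\mathcal A(c)$ have $w(x)\le0=w(0)$, so including them changes nothing. If $H(k)\ge c$, shares above $k$ earn no more than $k$ does. Thus $k\in\mathcal X$ if and only if $w(k)\ge w(x)$ on $[0,k]$. Since
$$w(k)-w(x)=(k-x)\big(\alpha\ell\,T(k,x)-c\big), \tag{11}$$
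this is equivalent to $\Gamma(k)\ge c$.

For $k\le1/2$ and $x\le k$,
$$T(k,x)-T(k,0)=x(1-k-x)+\alpha x^2(k+x)\ge0,$$
so $\Gamma(k)=H(k)$. For $k\ge1/2$ we have $\partial_kT=1-2k-x+\alpha x^2\le0$, so $\min_{x\le k}T(k,x)$ is non-increasing. Hence, on $[k_0,1]$, the continuous function $\Gamma$ decreases strictly while it is positive, and it stays non-positive afterwards. Also $\Gamma(1)\le0$.

It remains to show that $\Gamma(k_0)>c$. For $k=k_0$ and $x<k_0$, uniqueness of the maximizer gives $w(x)<w(k_0)$. At $x=k_0$,
$$w'(k_0)=\frac d{dk}\big[k(H(k)-c)\big]_{k=k_0}+2\alpha^2k_0^3(\ell+1-k_0)>0.$$
By (11), $\alpha\ell\,T(k_0,x)>c$ on all of $[0,k_0]$. The formulas for the thresholds follow from $M(s)=3s^2$.

*Part 2.* Write $v=v(k)$ with $k\in(k_0,k_1)$. Every point of $\mathcal X$ satisfies (7), since $H$ is strictly decreasing beyond $\hat k$. The function $\eta(\cdot)$ is continuous and positive. Proposition 4 therefore applies to every $k'$ near $k$. By (8), the choices $k'<k$, $k'=k$ and $k'>k$ give the three price comparisons.

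*Part 3.* The lower bound is in Proposition 2, and an inactive equilibrium has $\pi_1=\bar\pi_1$. At an active equilibrium $r=L^2$, so
$$\pi_1=B(r)\,\frac sL\le\frac{\bar\pi_1}{1-\alpha k^2},\qquad\text{where } k=\frac x{\sqrt s}<1.$$
The WiFi operator cannot gain by moving to a share $x'<x$ at the same load. This gives
$$\alpha L\big[(x+x')(s+\alpha x'^2)-x^2-xx'-x'^2\big]\ge c.$$
With $x'=\sqrt s\,k'$, the inequality reads
$$\alpha(1-\alpha k^2)s^2\big[\sqrt s\,(k+k')(1+\alpha k'^2)-k^2-kk'-k'^2\big]\ge c.$$
The bracket is positive and at most $T(k,k')$. Thus $\Gamma(k)\ge c$, and so $k\le k_1$.

At $v=v_L$, the equilibrium with share $k_1$ has $p_1=\bar p_1$ and $s=1$, while $\bar s=1-\alpha k_1^2$. It attains the bound. ∎

## Appendix E: Proof of Proposition 6

We use the following consequence of [9] and [10]. A two-player game with compact metric strategy sets and bounded Borel payoffs has a mixed equilibrium if its total payoff is upper semicontinuous and it is *uniformly payoff secure*. The last condition means the following. For each player $i$, action $a_i$ and $\varepsilon>0$, there is an action $a_i'$ such that every opposing action $a_j$ has a neighborhood on which
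$$\pi_i(a_i',\cdot)\ge\pi_i(a_i,a_j)-\varepsilon.$$

If $c\ge\hat H$, the rent $\bar r$ and any $p>c$ form an equilibrium. So let $c<\hat H$.

The hypothesis makes $q$ log-concave. Subtracting $\delta\ge0$ from a log-concave function preserves log-concavity where the result is positive. Hence
$$H(k)=\alpha k\big[(1-\beta-\alpha k^2)q(1-k)-\delta\big]$$
is strictly log-concave where it is positive. It has a unique maximizer $\hat k$, and $k_0>\hat k$ as in Appendix D.

As $p\uparrow\hat H$, the compact sets $\mathcal A(p)$ decrease to $\{(1,\hat k)\}$. We can therefore choose $p^\dagger\in(H(k_0),\hat H)$ such that $R>\rho(k_0)$ on $\mathcal A(p^\dagger)$. Whenever a price above $p^\dagger$ attracts users, the price $H(k_0)$ earns the largest possible profit $\Pi_{\max}$. Prices above $p^\dagger$ are thus never better than $H(k_0)$, and it suffices to find an equilibrium on $[0,v]\times[c,p^\dagger]$.

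Both payoffs are non-negative and upper semicontinuous by Lemma 1. Uniform payoff security is immediate for an action whose margin, $v-r$ or $p-c$, is at most $\varepsilon$. For any other action, let the operator cut its price by $\varepsilon$. Let $(s,x)$ be the outcome before the cut.

*WiFi operator.* There is nothing to prove if $x=0$. Otherwise, slightly lowering $s$ gives a point with $P>p-\varepsilon$ and $R<r$. Hence $X(r',p-\varepsilon)\ge x$ for all $r'$ near $r$.

*5G operator.* If $x=0$, then $S(r+\varepsilon,p')\ge s$ for all $p'$. If $x>0$ and $s<1$, slightly increase $s$. If $x>0$ and $s=1$, then $H(x)=p<\hat H$, and we move $x$ slightly toward $\hat k$. In either case we obtain a point with $P>p$ and $R<r+\varepsilon$. Hence $S(r+\varepsilon,p')\ge s$ for all $p'$ near $p$.

Each operator loses at most $\varepsilon$, as required. ∎

## Appendix F: Proof of Proposition 7

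Suppose that pure equilibria exist along a sequence $\alpha\to0$. For small $\alpha$ we have $v<3(1-\alpha)^2<v_L$. Also $\Pi(\bar r)>0$, since $c<\bar c$. By Theorem 1, the equilibrium is active and $r=L^2>\bar r$.

Write $L=\bar se^\varepsilon$ with $\varepsilon>0$, where $\bar s=\sqrt{v/3}$. The inequality $\bar\pi_1\le(v-L^2)(L+\alpha)$ forces $\varepsilon\to0$. In particular, $s<1$ for small $\alpha$.

Put $z=x/L$, $a=\alpha L$ and $g_a(z)=z-z^2+az^3$, so that $P=\alpha L^3g_a(z)$. The function $g_a$ has a local maximum at $\hat z_a=1/2+O(\alpha)$, with value $\hat g_a=1/4+O(\alpha)$. Both depend smoothly on $a$, and $\bar c=\alpha\bar s^3\hat g_{\alpha\bar s}$.

*The WiFi operator's condition.* Varying $x$ at fixed $L$ keeps $R$ fixed. Optimality therefore gives
$$g_a(z)+zg_a'(z)=(1-\alpha^2)e^{-3\varepsilon}\hat g_{\alpha\bar s}. \tag{12}$$
Since $P\ge c$, we have $g_a'(z)\le0$. The variable $z$ is bounded, and its limit points satisfy $2z-3z^2=1/4$ and $z\ge1/2$. Thus $d=z-\hat z_a$ is non-negative and tends to zero.

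Because $g_a''=-2+O(\alpha)$,
$$g_a'(z)=-2d(1+O(\alpha)),\qquad g_a(z)=\hat g_a-d^2(1+O(\alpha)).$$
The left side of (12) is therefore $\hat g_a[1-(4d+12d^2)(1+O(\alpha))]$. Also $\log(\hat g_a/\hat g_{\alpha\bar s})=O(\alpha\varepsilon)$. Taking logarithms gives
$$3\varepsilon(1+O(\alpha))-\log(1-\alpha^2)=4d\big(1+5d+O(\alpha+d^2)\big). \tag{13}$$
In particular, $d>0$.

*The 5G operator's condition.* Since $g_a'(z)\ne0$, the equation $P=p$ locally defines $z$ as a smooth function of $L$, with
$$\frac{\mathrm d\log z}{\mathrm d\log L}=\frac{3g_a(z)+az^3}{-zg_a'(z)}=\frac3{4d}\big(1-2d+O(\alpha+d^2)\big).$$
Put $\gamma=az^2$. By Lemma 1, each point of this curve lets the 5G operator earn at least $(v-L^2)L(1+\gamma)$. This expression is therefore stationary at the equilibrium. Now
$$-\frac{\mathrm d\log[(v-L^2)L]}{\mathrm d\log L}=\frac{3(e^{2\varepsilon}-1)}{3-e^{2\varepsilon}}=3\varepsilon\big(1+2\varepsilon+O(\varepsilon^2)\big), \tag{14}$$
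and
$$\frac{\mathrm d\log\gamma}{\mathrm d\log L}=\frac3{2d}\Big(1-\frac{4d}3+O(\alpha+d^2)\Big).$$
Stationarity gives
$$\gamma=2\varepsilon d\Big(1+2\varepsilon+\frac{4d}3+O(\alpha+d^2+\varepsilon^2)\Big). \tag{15}$$

*Comparison with the benchmark.* We have $\gamma=\Theta(\alpha)$. By (13) and (15), both $\varepsilon$ and $d$ are $\Theta(\sqrt\alpha)$. These two equations then yield
$$d=\frac{3\varepsilon}4\Big(1-\frac{15\varepsilon}4+O(\varepsilon^2)\Big),\qquad \gamma=\frac32\varepsilon^2-\frac98\varepsilon^3+O(\varepsilon^4).$$
Integrating (14), we obtain
$$\log\frac{\pi_1}{\bar\pi_1}=\log(1+\gamma)-\frac32\varepsilon^2-2\varepsilon^3+O(\varepsilon^4)=-\frac{25}8\varepsilon^3+O(\varepsilon^4).$$
This is negative for small $\alpha$, which contradicts Proposition 2. ∎
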